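\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cAll}{\mathrm{all}}
\newcommand{\cFlat}{\mathrm{flat}}
\newcommand{\cAff}{\mathrm{aff}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
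\newcommand{\abs}[1]{| #1 |}

\title{Accelerating the proximal point method under an error bound:
a cone barrier, a delayed phase transition, and the cost of non-unique
solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider deterministic methods that make $K$ evaluations of the resolvent
of a maximal monotone operator $M$ on an infinite-dimensional Hilbert space,
under the global error bound $\dist(0,Mx)\ge\mu\dist(x,\zer M)$. This bound
is the nonlinear counterpart of the spectral floor in the phase transition of
Jia, Shehu and Yao, whose hard instances are linear. We construct a
complementarity problem whose solutions form an orthant and which is harder
than linear instances can be. First, from initial distance $d_0$, every
method has worst-case residual at least
$d_0\sinh(\beta\mu)/\sinh((K+1)\beta\mu)$, where
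$\beta=\sin\psi\approx0.5917$ and $\psi=\frac\pi4\cos\psi$. Second, the phase
transition is delayed. The barrier $d_0/(K+1)$ persists up to
$\mu=(1+\pi/4)/(K+1)$, whereas for affine operators it ends exactly at
$\mu=\tan(\pi/(2K+2))$, and for operators with a unique zero it ends no later
than $\mu=\sqrt{3/(K(K+2))}$. Both values are smaller when $K\ge4$. Third,
the optimal linear convergence factor is strictly worse than over affine
operators for every $\mu>0$. For $\mu\le1/4$ it is also strictly worse than
over all operators with a unique zero, linear or not. As $\mu\to\infty$ it is
asymptotic to $1/\mu$, the factor of the plain proximal point method. As
$\mu\to0$ it is $e^{-c\mu}$ with $c$ eventually between $0.402$ and $0.592$;
we do not determine the exact constant.
\end{abstract}

\noindent\textbf{Keywords.} proximal point method, maximal monotone operator,
error bound, lower bounds, linear complementarity, Halpern iteration, minimax
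complexity

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47J25, 65K05, 90C33, 68Q25

\section{Introduction}

Let $M$ be a maximal monotone operator on a real Hilbert space $\Hh$, with
zero set $Z\ne\emptyset$. The proximal point method (PPM) is
\[
y_{k+1}=J(y_k),\qquad J=(I+M)^{-1}.
\]
With $K$ evaluations of $J$, the smallest residual $\norm{J(y_K)-y_K}$ that
a deterministic method can guarantee is $d_0/(K+1)$, where $d_0=\dist(y_0,Z)$
\cite{kim,lieder,parkryu}. A linear operator already forces this value.

Jia, Shehu and Yao \cite{jsy} ask when structure breaks this barrier. For
skew-adjoint and normal $M$ they answer in terms of the \emph{spectral floor}
$s$, the distance from $1$ to the spectrum of $J$. The barrier still holds at
$s=\sin(\pi/(2K+2))$, and it is escaped when $sK\to\infty$
\cite[Theorems~5.1, 5.2 and~6.1]{jsy}. Their lower bound for a nonlinear
family comes from a linear member of that family, and they leave the sharp
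non-normal and nonlinear constants open \cite[Section~10, problem~(4)]{jsy}.

For a general operator the role of the floor is played by the error bound
\begin{equation}\label{eq:eb}
\norm{g}\ \ge\ \mu\,\dist(x,Z)\qquad\text{whenever }g\in Mx .
\end{equation}
Restarted Halpern iteration converges linearly under \eqref{eq:eb}, and the
critical scale is again $\mu\asymp1/K$ \cite{luyang}. Since the orders of
magnitude agree with the linear theory, one may expect the constants to agree
as well.

\begin{quote}
\emph{Under an error bound, is the worst case still linear? Does it at least
have a unique solution?}
\end{quote}

The first answer is no for every $\mu$, and the second is no for
$\mu\le1/4$. In both cases the ratio of the minimax residuals grows
exponentially with $K$.

\subsection{Contributions}

We compare three nested classes of operators satisfying \eqref{eq:eb}: the
\emph{affine} ones, the \emph{flat} ones, for which $Z$ is a point or an
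affine subspace, and \emph{all} of them. We write $V_K$ for the minimax
residual of deterministic methods when $d_0\le1$, and $\rho$ for the optimal
linear factor (Definition~\ref{def:minimax}). Let $\psi$ be the solution in
$(0,\pi/2)$ of $\psi=\frac\pi4\cos\psi$, and put
\begin{equation}\label{eq:beta}
\beta=\sin\psi\approx0.5917 .
\end{equation}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3.2em]
\item \textbf{A cone barrier} (Section~\ref{sec:cone}). An explicit operator
$M=(S+N_{\R^{K+1}_+})^{-1}$, with $S$ a skew-symmetric Toeplitz matrix, gives
\[
V_K^{\cAll}(\mu)\ \ge\ \frac{\sinh(\beta\mu)}{\sinh((K+1)\beta\mu)}
\qquad\text{for all }K\ge1,\ \mu>0
\]
(Theorem~\ref{thm:lower}). The constant $\beta$ comes from a one-sided
convolution inequality (Lemma~\ref{lem:conv}).

\item \textbf{A delayed phase transition} (Section~\ref{sec:phase}). The
threshold of \cite{jsy} is exact for affine operators, normal or not, but not
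in general. For every $K\ge4$ there is an interval of $\mu$ on which
$V_K^{\cFlat}(\mu)<V_K^{\cAll}(\mu)=1/(K+1)$ (Theorem~\ref{thm:phase} and
Corollary~\ref{cor:window}).

\item \textbf{Separation of the linear factors} (Section~\ref{sec:rates}).
We prove $\rho^{\cAff}(\mu)<\rho^{\cAll}(\mu)$ for every $\mu>0$, and
$\rho^{\cFlat}(\mu)<\rho^{\cAll}(\mu)$ for $\mu\le1/4$. We also prove
$\mu\rho^{\cAll}(\mu)\to1$ as $\mu\to\infty$, so the factor of PPM is
asymptotically optimal there (Theorem~\ref{thm:sep}).
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{The limiting constants proved in this paper.}
\label{tab:map}
\begin{tabular}{lccc}
\toprule
class & $(K+1)\mu$ at the end of the barrier & $\mu^{-1}\log(1/\rho)$ &
$\mu\rho$\\
 & ($K\to\infty$) & ($\mu\to0$) & ($\mu\to\infty$)\\
\midrule
affine & $\pi/2\approx1.571$ & $\ge4/(3\sqrt3)\approx0.770$ &
$\le4/(3\sqrt3)$\\
flat & $\le\sqrt3\approx1.732$ & $\ge3/5$ & $\le1$\\
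all & $\ge1+\pi/4\approx1.785$ & between $\frac14\log5$ and $\beta$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Exact lower bounds.} Park and Ryu \cite{parkryu} determine the exact
complexity of nonexpansive and contractive fixed-point problems, with affine
hard instances. Jang and Ryu \cite{jangryu} show that access to derivatives
does not improve these rates. Our instance grows out of the signed cyclic
shift behind \cite{parkryu,jsy}; the new ingredient is the cone constraint.
For smooth strongly convex minimization, Drori and Taylor \cite{droritaylor}
build non-quadratic chains that are harder than quadratics. Theirs is the
closest precedent for a gap between linear and nonlinear problems.

\textbf{Error bounds and restarts.} Under \eqref{eq:eb} PPM has factor
$(1+\mu^2)^{-1/2}$ \cite{rockafellar,luque}. Applegate, Hinder, Lu and Lubin
\cite{applegate} obtain the optimal order for sharp primal--dual problems by
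restarts, with a bilinear lower-bound instance. Lu and Yang \cite{luyang}
restart Halpern's iteration \cite{halpern}. In our normalization their
reflected version has factor $\exp(-(1/e+o(1))\mu)$ as $\mu\to0$.

\textbf{Linear problems.} Optimal factors of polynomial iterations are
classically computed by conformal mapping \cite{env}. Shugart and Altschuler
\cite{shugart} use the half-disc to find the constant $4/(3\sqrt3)$ for
linear variational inequalities with a forward oracle. Our affine benchmark,
Proposition~\ref{prop:affine}, is the resolvent version of their computation,
and we claim no new idea there.

\textbf{Uniqueness of the solution.} Analyses of momentum methods under
growth conditions often assume a unique minimizer, or a common projection of
the iterates onto the solution set \cite{necoara}. The assumption is removed,
with a weaker constant, in \cite{aujol}. These are upper bounds. We know of
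no earlier lower bound showing that non-uniqueness worsens the best rate
available to any method. Our upper bound for flat operators uses a moving
anchor, a device that appears for extragradient methods in \cite{alcala}.

\subsection{Notation}

We write $R=2J-I$, $r(y)=J(y)-y$, $d(y)=\dist(y,Z)$ and $d_0=d(y_0)$. For an
iterate $y_k$ we put $x_k=J(y_k)$ and $g_k=y_k-x_k=-r(y_k)$, so that
$g_k\in Mx_k$. The normal cone of $C$ is $N_C$. Throughout, $n=K+1$. A vector
$v\in\R^n$ has coordinates $v(0),\dots,v(K)$ and positive part $v_+$.

\section{The three classes and the anchoring inequality}\label{sec:classes}

\subsection{Operators and methods}

\begin{definition}[Minimax residual and optimal factor]\label{def:minimax}
Let $\Hh=\ell^2$ and $\mu>0$. The class ``$\cAll$'' consists of the maximal
monotone operators on $\Hh$ that have a zero and satisfy \eqref{eq:eb}. Its
subclass ``$\cFlat$'' requires $Z$ to be an affine subspace, possibly a
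point. Its smaller subclass ``$\cAff$'' requires the graph of $M$ to be an
affine subspace.

A method is given $y_0$, $\mu$ and $K$. It evaluates $J$ at $K$ points and
returns $y_K$. Each of these points is an arbitrary deterministic function of
the earlier answers. For a class $\mathfrak F$, set
\[
V_K^{\mathfrak F}(\mu)=\inf_{\text{methods}}\
\sup_{M\in\mathfrak F,\ d_0\le1}\norm{r(y_K)},
\qquad
\rho^{\mathfrak F}(\mu)=\limsup_{K\to\infty}V_K^{\mathfrak F}(\mu)^{1/K}.
\]
\end{definition}

The class $\Aa_\infty$ of \cite{jsy} is the special case in which all points
lie in the affine hull of $y_0$ and the earlier answers. It contains Anderson
acceleration with any memory. Firm nonexpansiveness and \eqref{eq:eb} give
\begin{equation}\label{eq:equiv}
\frac{\mu}{1+\mu}\,d(y)\le\norm{r(y)}\le d(y),
\end{equation}
so $\rho$ is unchanged if the residual is replaced by the distance to $Z$.

\begin{remark}[Error bound and spectral floor]
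For injective skew-adjoint $M$, the best constant in \eqref{eq:eb} and the
floor are related by $s=\mu/\sqrt{1+\mu^2}$. Without normality the spectrum
alone gives no escape. Let $R$ be the nilpotent shift $e_j\mapsto e_{j+1}$ on
$\R^n$ and let $y_0=(1,\dots,1)$. Then $s=1/2$. If $P(1)=1$ and
$\deg P\le K$, the residual of $P(R)y_0$ is $-\frac12P(R)e_0$, whose norm is
at least $1/(2\sqrt n)=d_0/(2n)$.
\end{remark}

\begin{lemma}[Flat zero sets]\label{lem:flat}
Let $M$ be flat, and translate so that the zero nearest to $y_0$ is $0$.
\begin{enumerate}[label=(\roman*)]
\item The point $y_0$ and the range of $M$ lie in $Z^\perp$, and
$d(x)=\norm x$ for $x\in Z^\perp$.
\item If $M$ is affine, then $J=A(I+A)^{-1}$ on $Z^\perp$ for a linear
operator $A$ with $\inner{Ag}{g}\ge0$ and $\norm A\le1/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $g\in Mx$, then $\inner{g}{x-z}\ge0$ for every $z$ in the subspace
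$Z$. This forces $g\perp Z$. The other statements are immediate.

(ii) Here $J$ is a linear contraction, so $J$ and $J^*$ have the same fixed
vectors. Hence $(I-J)Z^\perp$ is dense in $Z^\perp$. By \eqref{eq:equiv},
$I-J$ is bounded below on $Z^\perp$, so it is invertible there. Put
$A=J(I-J)^{-1}$. Then $g\in M(Ag)$, and the two bounds follow from
monotonicity and \eqref{eq:eb}.
\end{proof}

\subsection{Anchored steps}

The next inequality is the usual step in potential-function proofs for
Halpern's iteration \cite{diakonikolas,parkryu}.

\begin{lemma}[Anchoring inequality]\label{lem:anchor}
Let $a\in\Hh$, $\sigma\in(0,1)$ and $y_{k+1}=(1-\sigma)a+\sigma R(y_k)$. Then
\[
\norm{g_{k+1}}^2-(1-\sigma)\inner{g_{k+1}}{a-x_{k+1}}
\ \le\ \sigma^2\norm{g_k}^2-\sigma(1-\sigma)\inner{g_k}{a-x_k}.
\]
\end{lemma}
\begin{proof}
The relation $x_{k+1}+g_{k+1}=(1-\sigma)a+\sigma(x_k-g_k)$ has the two forms
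\begin{align*}
\sigma(x_{k+1}-x_k)&=(1-\sigma)(a-x_{k+1})-\sigma g_k-g_{k+1},\\
x_{k+1}-x_k&=(1-\sigma)(a-x_k)-\sigma g_k-g_{k+1}.
\end{align*}
Pair the first with $g_{k+1}$ and the second with $\sigma g_k$, subtract, and
use $\inner{g_{k+1}-g_k}{x_{k+1}-x_k}\ge0$.
\end{proof}

For increasing positive weights $p_k$, consider
\begin{equation}\label{eq:halpern}
y_{k+1}=\Big(1-\frac{p_k}{p_{k+1}}\Big)y_0+\frac{p_k}{p_{k+1}}R(y_k).
\end{equation}
With $\delta=p_{k+1}-p_k$, Lemma~\ref{lem:anchor} becomes
\begin{equation}\label{eq:weights}
p_{k+1}^2\norm{g_{k+1}}^2-\delta p_{k+1}\inner{g_{k+1}}{y_0-x_{k+1}}
\le p_k^2\norm{g_k}^2-\delta p_k\inner{g_k}{y_0-x_k}.
\end{equation}
Halpern's iteration is the case $p_k=k+1$. The right side of
\eqref{eq:weights} then vanishes at $k=0$. Induction and
$\inner{g_k}{x_k-z}\ge0$ give, for every $z\in Z$,
\begin{align}
\inner{g_k}{y_0-x_k}&\ge(k+1)\norm{g_k}^2,\label{eq:h1}\\
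\norm{y_0-(k+1)g_k-z}^2&\le\norm{y_0-z}^2-(k+1)^2\norm{g_k}^2.\label{eq:h2}
\end{align}
In particular we recover the known bound $V_K^{\cAll}(\mu)\le1/(K+1)$. The
telescoping proof for the averaged reflection in \cite[Theorem~3.1]{jsy}
passes $R$ through an average, so we use that estimator only for affine $M$.

\section{The cone barrier}\label{sec:cone}

\subsection{The instance}

\begin{definition}[The cone instance]\label{def:instance}
For $\kappa\in(0,1]$ define $S_\kappa\in\R^{n\times n}$ and $q\in\R^n$ by
\[
S_\kappa(i,j)=\sgn(i-j)\,\kappa^{\abs{i-j}},\qquad q(j)=\kappa^j,
\qquad0\le i,j\le K .
\]
The \emph{cone instance} is $M=(S_\kappa+N_C)^{-1}$ with $C=\R^n_+$, started
at $y_0=q$. The \emph{linear instance} is the same with $C=\R^n$.
\end{definition}

Both operators are maximal monotone and positively homogeneous. Let $C^*$ be
the dual cone, which is $\R_+^n$ or $\{0\}$. Then
\begin{equation}\label{eq:lcp}
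g\in Mx\iff g\in C,\quad w:=S_\kappa g-x\in C^*,\quad\inner gw=0 .
\end{equation}
Thus $Z=-C^*$, and $d_0=\norm q$ in both cases. For the cone instance
$d(x)=\norm{x_+}$, and $g\in Mx$ implies $g\ge0$ and $x\le S_\kappa g$. It
therefore satisfies \eqref{eq:eb} whenever
\begin{equation}\label{eq:conenorm}
\mu\norm{S_\kappa}_+\le1,\qquad\text{where}\quad
\norm S_+=\max\{\inner h{Sg}:\ g,h\ge0,\ \norm g,\norm h\le1\}.
\end{equation}
This is a cone-restricted norm in the sense of \cite{amelunxen}. The linear
instance satisfies \eqref{eq:eb} whenever $\mu\norm{S_\kappa}\le1$.

\begin{lemma}[One coordinate per evaluation]\label{lem:chain}
Let $E_k=\{y\in\R^n:\ y(j)=\kappa^j\text{ for all }j\ge k\}$. In either
instance, if $k\le K$ and $y\in E_k$, then $g=y-J(y)$ is supported on
$\{0,\dots,k\}$ and
\[
\sum_{i\le k}\kappa^{-i}g(i)\ge1 .
\]
\end{lemma}
\begin{proof}
The vector $g$ is the unique solution of \eqref{eq:lcp} with $x=y-g$, that
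is, with $w=(I+S_\kappa)g-y$. The same problem restricted to the coordinates
$0,\dots,k$ has a solution by Minty's theorem. Extend that solution by zero.
For every $j\ge k$ we then have
\[
w(j)=\sum_{i\le k}\kappa^{j-i}g(i)-\kappa^j=\kappa^{j-k}w(k).
\]
So the condition $w(k)\ge0$ (or $w(k)=0$) passes to all later coordinates,
and the extended vector solves the full problem. The displayed inequality is
$w(k)\ge0$.
\end{proof}

\begin{lemma}[From the instance to all methods]\label{lem:resist}
If the cone instance satisfies \eqref{eq:eb}, then
\[
V_K^{\cAll}(\mu)\ \ge\ \frac{\kappa^K}{1+\kappa^2+\dots+\kappa^{2K}} .
\]
If the linear instance satisfies \eqref{eq:eb}, the same bound holds for
$V_K^{\cAff}(\mu)$.
\end{lemma}
\begin{proof}
For $y\in E_K$, Lemma~\ref{lem:chain} and Cauchy--Schwarz give
\begin{equation}\label{eq:floor}
\frac{\norm{r(y)}}{\norm q}\ \ge\
\Big(\sum_{i\le K}\kappa^{-2i}\Big)^{-1/2}
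\Big(\sum_{i\le K}\kappa^{2i}\Big)^{-1/2}
=\frac{\kappa^K}{\sum_{i\le K}\kappa^{2i}} .
\end{equation}
We now use the resisting oracle of \cite{nemirovski,parkryu}. For an isometry
$W:\R^n\to\Hh$ with columns $u_0,\dots,u_K$, let
\[
\widetilde M(x)=WM\big(W^*(x-y_0)+q/\norm q\big).
\]
This is a translate of $M\oplus0$. It is maximal monotone, satisfies
\eqref{eq:eb}, has $d_0=1$, and is affine if $M$ is. By homogeneity its
residual at $v$ is
\[
\tilde r(v)=Wr(\hat v)/\norm q,\qquad\hat v=q+\norm q\,W^*(v-y_0).
\]
Let $v_0,\dots,v_{K-1}$ be the queries of a method and let $v_K=y_K$. Once
$v_k$ is known, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$
and to $v_0-y_0,\dots,v_k-y_0$. The later columns obey the same rule, so
$\hat v_k\in E_k$. By Lemma~\ref{lem:chain} the answer at $v_k$ depends only
on $u_0,\dots,u_k$, so the construction is consistent. Apply \eqref{eq:floor}
to $\hat v_K$.
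\end{proof}

A method in $\Aa_\infty$ automatically has $y_K\in E_K$. For such methods
\eqref{eq:floor} holds on the fixed instance in $\R^n$, even if their
coefficients are chosen with full knowledge of $M$.

\subsection{The error-bound constant}

\begin{lemma}[Three bounds on the cone norm]\label{lem:norms}
For every $n$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{S_\kappa}_+\le\beta/\eps$ if $\kappa=e^{-\eps}$ with $\eps>0$;
\item $\norm{S_\kappa}_+\le\kappa(1+\kappa)/(1-\kappa^3)$ if $\kappa<1$;
\item $\norm{S_1}_+\le n/(1+\pi/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g,h\ge0$ be unit vectors.

(i) Let $\tilde g$ and $\tilde h$ be the step functions with values $g(j)$
and $h(j)$ on $[j\eps,(j+1)\eps)$, and zero elsewhere. Both have norm
$\sqrt\eps$. Let $T$ be convolution with $\sgn(t)e^{-\abs t}$. The integral
of its kernel over the cell $(i,j)$ is $4\sinh^2(\eps/2)\,S_\kappa(i,j)$,
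also when $i=j$. By Lemma~\ref{lem:conv} in the appendix,
\[
4\sinh^2(\eps/2)\,\inner h{S_\kappa g}=\inner{\tilde h}{T\tilde g}
\le\norm{\tilde h}\,\norm{(T\tilde g)_+}\le\beta\eps .
\]
Now use $2\sinh(\eps/2)\ge\eps$.

(ii) Obtain $\widetilde S$ from $S_\kappa$ by replacing each entry
$-\kappa^{j-i}$ above the diagonal by $-\kappa^{3(j-i)}$. Then
$S_\kappa\le\widetilde S$ entrywise, so
$\inner h{S_\kappa g}\le\norm{\widetilde S}$. The matrix $\widetilde S$ is a
section of the Toeplitz operator with symbol
\[
\frac{\kappa u}{1-\kappa u}-\frac{\kappa^3}{u-\kappa^3}
=\frac{u-\kappa}{1-\kappa u}\cdot\frac{\kappa(u+\kappa)}{u-\kappa^3},
\qquad\abs u=1 .
\]
The first factor has modulus one. The second has modulus at most
$\kappa(1+\kappa)/(1-\kappa^3)$.

(iii) Put $c=1+\pi/4$. Let $\phi\ge0$ be a step function on $[0,1]$ with
integral one, and let $f(t)=\int_0^1\sgn(t-t')\phi(t')\,dt'$. Then $f$ rises
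from $-1$ to $1$ and $f'=2\phi$, so
\[
\int_0^12\phi\sqrt{1-f_+^2}\,dt=\int_{-1}^1\sqrt{1-\xi_+^2}\,d\xi=c .
\]
Integrating $\phi^2\ge2c\,\phi\sqrt{1-f_+^2}-c^2(1-f_+^2)$ gives
$\norm{f_+}\le\norm\phi/c$. By homogeneity this holds without the
normalization of $\phi$. Take step functions as in (i), with cells of length
$1/n$. We obtain $n^{-2}\inner h{S_1g}\le1/(cn)$.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}[The cone barrier]\label{thm:lower}
Let $K\ge1$ and $\mu>0$.
\begin{enumerate}[label=(\roman*)]
\item We have
$\displaystyle V_K^{\cAll}(\mu)\ge
\frac{\sinh(\beta\mu)}{\sinh((K+1)\beta\mu)}$. Hence
$\rho^{\cAll}(\mu)\ge e^{-\beta\mu}$.
\item If $\kappa\in(0,1)$ and $\mu\kappa(1+\kappa)\le1-\kappa^3$, then
$V_K^{\cAll}(\mu)\ge(1-\kappa^2)\kappa^K$. Hence
$\rho^{\cAll}(\mu)\ge\kappa$.
\item If $\mu\le(1+\pi/4)/(K+1)$, then $V_K^{\cAll}(\mu)=1/(K+1)$.
\end{enumerate}
\end{theorem}
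\begin{proof}
Take $\kappa=e^{-\beta\mu}$ in (i), the given $\kappa$ in (ii), and
$\kappa=1$ in (iii). The corresponding part of Lemma~\ref{lem:norms} gives
\eqref{eq:conenorm}, and Lemma~\ref{lem:resist} gives the lower bound. The
upper bound in (iii) follows from \eqref{eq:h2}.
\end{proof}

\begin{remark}[What the cone changes]
The two instances hide the solution equally well, since
Lemma~\ref{lem:chain} is the same for both. They differ in their error-bound
constants. For $\kappa=e^{-\eps}$ and large $n$, the ordinary norm
$\norm{S_\kappa}$ approaches $1/\sinh\eps$, along oscillating vectors. The
cone excludes such vectors $g$, and it enlarges the zero set so that the
negative coordinates of $x$ do not count in $d(x)$. The same chain therefore
satisfies a stronger error bound.
\end{remark}

\section{The delayed phase transition}\label{sec:phase}

We next show that neither smaller class can sustain the barrier of
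Theorem~\ref{thm:lower}(iii) over its whole range.

\begin{theorem}[Where the barrier ends]\label{thm:phase}
Let $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $V_K^{\cAff}(\mu)=1/(K+1)$ if and only if $\mu\le\tan(\pi/(2K+2))$.
\item $V_K^{\cFlat}(\mu)<1/(K+1)$ if $\mu>\sqrt{3/(K(K+2))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the upper bounds we translate as in Lemma~\ref{lem:flat}, so that
$\norm{y_0}\le1$. The methods below commute with translations and stay in
$Z^\perp$.

(i) If $\omega^n=-1$, the vector $(\omega^j)_j$ is an eigenvector of the
skew-symmetric matrix $S_1$, with eigenvalue $-(1+\omega)/(1-\omega)$. Hence
$\norm{S_1}=\cot(\pi/(2n))$. Lemma~\ref{lem:resist} for the linear instance
and \eqref{eq:h2} now give the ``if'' part. This recovers the barrier of
\cite[Theorem~5.2]{jsy}.

Suppose that $\mu>\tan(\pi/(2n))$ and let $\omega=e^{\pm i\pi/n}$. On the
complexification of $Z^\perp$,
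\[
R-\omega I=(1-\omega)\Big(A-\frac{1+\omega}{1-\omega}I\Big)(I+A)^{-1},
\qquad
\Big|\frac{1+\omega}{1-\omega}\Big|=\cot\frac\pi{2n}>\frac1\mu\ge\norm A .
\]
Thus $\norm{(R-\omega I)^{-1}}$ is bounded in terms of $n$ and $\mu$ alone.
Let $P$ be the multiple of $(u^n+1)/((u-\omega)(u-\bar\omega))$ with
$P(1)=1$. It is a real polynomial of degree $K-1$, and for some
$\Gamma=\Gamma(n,\mu)$,
\[
\norm{r(P(R)y_0)}\le\norm{P(R)y_0}\le\Gamma\norm{(R^n+I)y_0}.
\]
The method computes $Ry_0,\dots,R^Ky_0$, which determine $r(P(R)y_0)$. If
this residual has norm at most $1/(2n)$, it returns $P(R)y_0$. Otherwise it
returns $y_K=\frac1n\sum_{j\le K}R^jy_0$. In that case the parallelogram law
gives
\[
4n^2\norm{r(y_K)}^2=\norm{(R^n-I)y_0}^2\le4-\norm{(R^n+I)y_0}^2
\le4-(2n\Gamma)^{-2}.
\]
Both outcomes are below $1/n$, uniformly over the class.

(ii) Since $\frac23K(2K+1)-K^2=\frac13K(K+2)>\mu^{-2}$, we can fix
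$\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
\tfrac23\,\delta K(2K+1)>K^2+\mu^{-2}.
\end{equation}
Run \eqref{eq:halpern} with $p_k=k+1$. At the first $k<K$ with
$(k+1)\norm{g_k}^2\le\delta/n$, if there is one, switch to
$p_{j+1}=p_j+\delta$ for all $j\ge k$. Return $y_K$.

\emph{Case 1: the method switches at step $k$.} Let $t=k+1$. By
\eqref{eq:weights} and \eqref{eq:h1},
\[
p_K^2\norm{g_K}^2-\delta p_K\inner{g_K}{y_0-x_K}
\le(1-\delta)t^2\norm{g_k}^2\le\delta(1-\delta)t/n .
\]
Put $\xi=p_K\norm{g_K}$ and $\xi_0=p_K/n=\delta+(1-\delta)t/n$. Since
$\inner{g_K}{y_0-x_K}\le\inner{g_K}{y_0}\le\norm{g_K}$, we get
\[
\xi(\xi-\delta)\le\delta(\xi_0-\delta).
\]
This inequality fails at $\xi=\xi_0$, because $\xi_0>\delta$. So
$n\norm{g_K}=\xi/\xi_0$ is at most a constant below one that depends only on
$t$, $n$ and $\delta$. There are finitely many values of $t$.

\emph{Case 2: the method never switches.} Put $c_k=(k+1)(y_0-y_k)$. Then
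$c_{k+1}=c_k+2(k+1)g_k$. For $k<K$, \eqref{eq:h1} gives
\[
\norm{c_{k+1}}^2-\norm{c_k}^2=4(k+1)^2\inner{g_k}{y_0-x_k}
\ge4(k+1)^3\norm{g_k}^2\ge4\delta(k+1)^2/n .
\]
Summing, $\norm{c_K}^2\ge\frac23\delta K(2K+1)$. On the other hand,
\[
c_K=n(y_0-ng_K)+n(Kg_K-x_K).
\]
We bound the first term by \eqref{eq:h2}. For the second we use
$\inner{g_K}{x_K}\ge0$, $\norm{x_K}=d(x_K)\le\norm{g_K}/\mu$ and
$n\norm{g_K}\le1$. This yields
\[
\sqrt{\tfrac23\delta K(2K+1)}\ \le\
n\sqrt{1-n^2\norm{g_K}^2}+\sqrt{K^2+\mu^{-2}} .
\]
By \eqref{eq:delta}, $n\norm{g_K}$ is again uniformly below one.
\end{proof}

\begin{corollary}[A window in which flatness breaks the barrier]
\label{cor:window}
For every $K\ge4$ the interval
\[
\sqrt{\frac3{K(K+2)}}<\mu\le\frac{1+\pi/4}{K+1}
\]
is nonempty, and on it $V_K^{\cFlat}(\mu)<V_K^{\cAll}(\mu)=1/(K+1)$.
\end{corollary}
\begin{proof}
For $K\ge4$ we have $3(K+1)^2/(K(K+2))\le25/8<(1+\pi/4)^2$. Apply
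Theorems~\ref{thm:lower}(iii) and~\ref{thm:phase}(ii).
\end{proof}

\section{Beyond the transition: the linear factors}\label{sec:rates}

We now fix $\mu$ and let $K\to\infty$. We give one upper bound for each
class and compare the three with Theorem~\ref{thm:lower}.

\subsection{Affine operators}

\begin{proposition}[The affine benchmark]\label{prop:affine}
With $\theta=\arctan\mu$,
\[
\rho^{\cAff}(\mu)\ \le\ \rho_0(\mu):=
\frac{\sin((\pi-2\theta)/3)}{\sin((\pi+2\theta)/3)} .
\]
\end{proposition}
\begin{proof}
We use two published facts. First, if $A$ is a bounded operator on a complex
Hilbert space and $f$ is rational with no pole in the closure of the
numerical range of $A$, then $\norm{f(A)}$ is at most $1+\sqrt2$ times the
supremum of $\abs f$ on that range \cite{crouzeix}. Second, let
$E\subset\C\setminus\{1\}$ be compact, and let $\varphi$ map its complement
in the Riemann sphere conformally onto the unit disc, with
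$\varphi(\infty)=0$. Then there are polynomials $Q_K$ with $\deg Q_K\le K$,
$Q_K(1)=1$ and $(\max_E\abs{Q_K})^{1/K}\to\abs{\varphi(1)}$ \cite{env}.

The operator $A$ of Lemma~\ref{lem:flat} has numerical range in the half-disc
\[
\Omega=\{\nu\in\C:\ \operatorname{Re}\nu\ge0,\ \abs\nu\le1/\mu\}.
\]
Let $E$ be the image of $\Omega$ under $\zeta=\nu/(1+\nu)$. This set is
symmetric about the real axis, so $Q_K$ may be taken real. The method
$y_K=Q_K(J)y_0$ then shows that $\rho^{\cAff}(\mu)\le\abs{\varphi(1)}$.

The map $\nu\mapsto(1-i\mu\nu)/(1+i\mu\nu)$ sends the complement of $\Omega$
onto the sector $0<\arg<3\pi/2$. The power $2/3$ sends this sector onto the
upper half-plane. The points $\zeta=1$ and $\zeta=\infty$ correspond to
$\nu=\infty$ and $\nu=-1$. Their images are $w_1=e^{2\pi i/3}$ and
$w_2=e^{4i\theta/3}$. Hence
$\abs{\varphi(1)}=\abs{w_1-w_2}/\abs{w_1-\bar w_2}=\rho_0(\mu)$.
\end{proof}

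Both $\mu^{-1}\log(1/\rho_0)$ as $\mu\to0$ and $\mu\rho_0$ as $\mu\to\infty$
tend to $4/(3\sqrt3)$.

\subsection{Flat operators}

The exponent $1/e$ of restarted Halpern iteration is below $\beta$, so it
cannot separate the classes. We replace the restarts by an anchor that
follows the iterates.

\begin{quote}
\textbf{Algorithm 1 (Trailing anchor).} Input: $y_0$ and
$\sigma,\tau\in(0,1)$. Set $a_0=y_0$. For $k\ge0$, compute
\[
x_k=J(y_k),\qquad a_{k+1}=\tau a_k+(1-\tau)x_k,
\]
\[
y_{k+1}=(1-\sigma)a_{k+1}+\sigma(2x_k-y_k).
\]
\end{quote}

\begin{theorem}[Rate of the trailing anchor]\label{thm:trail}
Let $M$ be flat, let $\lambda=(1+\sigma)/(1-\sigma)$, and suppose that
\[
\Lambda:=\lambda^2\,\frac{\tau-\sigma^2}{1-\sigma^2\tau}>\frac1{\mu^2}.
\]
Then Algorithm~1 satisfies
\begin{equation}\label{eq:trail}
\norm{r(y_k)}^2\le\frac{1+\lambda^2}{(1-\tau)(\Lambda-\mu^{-2})}\,
\tau^kd_0^2\qquad(k\ge0).
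\end{equation}
Consequently
$\rho^{\cFlat}(\mu)\le\exp\big(-\frac35\mu e^{-\mu^2/5}\big)$ for every
$\mu>0$.
\end{theorem}
\begin{proof}
Translate as in Lemma~\ref{lem:flat}. All iterates lie in $Z^\perp$, so
$\norm{x_k}\le\norm{g_k}/\mu$ and $\inner{g_k}{x_k}\ge0$. Put $b_k=a_k-x_k$
and
\begin{align*}
F_k&=(1+\lambda^2)\big(\norm{g_k}^2-(1-\sigma)\inner{g_k}{b_k}\big)
      -\norm{b_k-g_k}^2\\
   &=\lambda^2\norm{g_k}^2-2\sigma\lambda\inner{g_k}{b_k}-\norm{b_k}^2,\\
\Ee_k&=\frac{\norm{a_k}^2}{1-\tau}+\frac{F_k}{1-\sigma^2\tau}.
\end{align*}
Here and below we use
$(1+\lambda^2)(1-\sigma)=2+2\sigma\lambda=2\lambda-2\sigma$.

\emph{Decrease.} We have $a_{k+1}-x_k=\tau b_k$ and
$b_{k+1}-g_{k+1}=\sigma(\tau b_k+g_k)$. Lemma~\ref{lem:anchor} with
$a=a_{k+1}$ gives
\begin{align*}
F_{k+1}&\le(1+\lambda^2)\big(\sigma^2\norm{g_k}^2
-\sigma\tau(1-\sigma)\inner{g_k}{b_k}\big)-\sigma^2\norm{\tau b_k+g_k}^2\\
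&=\sigma^2\lambda^2\norm{g_k}^2-2\sigma\tau\lambda\inner{g_k}{b_k}
-\sigma^2\tau^2\norm{b_k}^2\\
&=\tau F_k+(1-\sigma^2\tau)\big(\tau\norm{b_k}^2-\Lambda\norm{g_k}^2\big).
\end{align*}
Also
$\norm{a_{k+1}}^2=\tau\norm{a_k}^2+(1-\tau)(\norm{x_k}^2-\tau\norm{b_k}^2)$.
Therefore
\[
\Ee_{k+1}-\tau\Ee_k\le\norm{x_k}^2-\Lambda\norm{g_k}^2\le0 .
\]

\emph{Positivity.} Write
$F_k=(1+\sigma^2)\lambda^2\norm{g_k}^2-\norm{a_k+(\sigma\lambda g_k-x_k)}^2$.
Since $1-\sigma^2\tau=(1-\tau)+\tau(1-\sigma^2)$, Cauchy--Schwarz and
$\inner{g_k}{x_k}\ge0$ give
\[
\frac{\norm{a_k+(\sigma\lambda g_k-x_k)}^2}{1-\sigma^2\tau}
\le\frac{\norm{a_k}^2}{1-\tau}
+\frac{\sigma^2\lambda^2\norm{g_k}^2+\norm{x_k}^2}{\tau(1-\sigma^2)} .
\]
It follows that
\begin{align*}
\tau(1-\sigma^2)\Ee_k
&\ge\Big(\frac{\tau(1-\sigma^4)}{1-\sigma^2\tau}-\sigma^2\Big)
\lambda^2\norm{g_k}^2-\norm{x_k}^2\\
&=\Lambda\norm{g_k}^2-\norm{x_k}^2\ \ge\ (\Lambda-\mu^{-2})\norm{g_k}^2 .
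\end{align*}
Finally $b_0=g_0$ and $\norm{g_0}\le d_0$, so
$\Ee_0\le(1+\lambda^2)d_0^2/(1-\tau)$. This proves \eqref{eq:trail}.

\emph{Parameters.} Take $\eps=\frac35\mu e^{-\mu^2/5}$, $\tau=e^{-2\eps}$
and $\sigma=e^{-5\eps/3}$. From $\coth t>1/t$ and $\cosh t\le e^{t^2/2}$,
\[
\Lambda=\coth^2\Big(\frac{5\eps}6\Big)\frac{\sinh(2\eps/3)}{\sinh(8\eps/3)}
=\frac{\coth^2(5\eps/6)}{4\cosh(2\eps/3)\cosh(4\eps/3)}
>\frac9{25\eps^2}\,e^{-10\eps^2/9}\ge\frac1{\mu^2},
\]
because $10\eps^2/9\le2\mu^2/5$. So $\rho^{\cFlat}(\mu)\le e^{-\eps}$.
\end{proof}

\subsection{Arbitrary zero sets}

A small refinement of the restart argument of \cite{luyang} limits any
further improvement of Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:restart}
For every integer $m\ge1$,
$\rho^{\cAll}(\mu)\le(1+m^2\mu^2)^{-1/(2m)}$.
\end{proposition}
\begin{proof}
Suppose a bound $D\ge d(y_0)$ is known; initially $D=1$. With $m$
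evaluations, Halpern's iteration produces $x=x_{m-1}$ and $g=g_{m-1}$. By
\eqref{eq:eb} and \eqref{eq:h2},
\[
d(x)^2\le\norm g^2/\mu^2,\qquad d(y_0-mg)^2\le D^2-m^2\norm g^2 .
\]
Both right sides are computable, and the smaller is at most
$D^2/(1+m^2\mu^2)$. Restart from the corresponding point, repeat
$\lfloor K/m\rfloor$ times in all, and apply \eqref{eq:equiv}.
\end{proof}

For $m=1$ the two candidates coincide and the method is PPM.

\subsection{The separations}

\begin{theorem}[Nonlinearity and non-uniqueness worsen the optimal factor]
\label{thm:sep}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\rho^{\cAff}(\mu)<\rho^{\cAll}(\mu)$ for every $\mu>0$.
\item $\rho^{\cFlat}(\mu)<\rho^{\cAll}(\mu)$ for $0<\mu\le1/4$.
\item $\mu\rho^{\cAll}(\mu)\to1$ as $\mu\to\infty$.
\item As $\mu\to0$,
$\ \frac14\log5-o(1)\le\mu^{-1}\log\big(1/\rho^{\cAll}(\mu)\big)\le\beta$.
\end{enumerate}
\end{theorem}
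\begin{proof}
(i) Let $\kappa=\rho_0(\mu)$ and $p=\tan(\theta/3)$, so $0<p^2<1/3$. Then
\[
\mu=\frac{p(3-p^2)}{1-3p^2},\qquad
t:=\frac{1-\kappa}{1+\kappa}=\frac{2p}{\sqrt3\,(1-p^2)},\qquad
1-t^2=\frac{(3-p^2)(1-3p^2)}{3(1-p^2)^2}.
\]
Since $(1-p^2)t^2\ge\frac43p^2$,
\[
\frac{1-\kappa^3}{\mu\kappa(1+\kappa)}
=\frac{t(3+t^2)}{\mu(1-t^2)}
=\frac{2\sqrt3\,(1-p^2)(3+t^2)}{(3-p^2)^2}
\ge\frac{2\sqrt3\,(3-\frac53p^2)}{(3-p^2)^2}
>\frac{10-6p^2}{(3-p^2)^2}>1 .
\]
So the hypothesis of Theorem~\ref{thm:lower}(ii) holds for some number larger
than $\rho_0(\mu)$. Compare with Proposition~\ref{prop:affine}.

(ii) Since $\frac\pi4\cos0.634<0.633$, we have $\psi<0.634$ and
$\beta<\sin0.634<0.5924$. For $\mu\le1/4$,
\[
\tfrac35e^{-\mu^2/5}\ge\tfrac35\big(1-\tfrac1{80}\big)=0.5925>\beta .
\]
Compare Theorems~\ref{thm:trail} and~\ref{thm:lower}(i).

(iii) The root $\kappa\in(0,1)$ of $\mu\kappa(1+\kappa)=1-\kappa^3$ satisfies
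$\mu\kappa\to1$. By Theorem~\ref{thm:lower}(ii) and
Proposition~\ref{prop:restart} with $m=1$,
$\kappa\le\rho^{\cAll}(\mu)\le(1+\mu^2)^{-1/2}$.

(iv) Use Proposition~\ref{prop:restart} with $m=\lceil2/\mu\rceil$, and
Theorem~\ref{thm:lower}(i).
\end{proof}

The lower bounds hold at every $K$. So in (i) and (ii) the ratio of the two
minimax residuals grows exponentially with $K$.

\section{Discussion and open problems}

\textbf{What the separations say.} The critical scale $1/K$ found in
\cite{jsy} survives for general monotone operators, but the constants of the
linear theory do not (Table~\ref{tab:map}). For large $K$ the barrier lasts
at least $13\%$ longer in $\mu$. For small $\mu$ each further digit of
accuracy costs at least $30\%$ more evaluations than on affine problems. The
margin we prove over flat problems is much smaller, about $1.4\%$. It is
enough to show that flatness cannot be dropped from the rate in
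Theorem~\ref{thm:trail}, for Algorithm~1 or for any other deterministic
method.

\textbf{Open problems.}
(1) \emph{The exact exponent.} Theorem~\ref{thm:sep}(iv) leaves the interval
from $0.402$ to $0.592$. We do not claim that either end is sharp, or that
$1+\pi/4$ is the exact threshold.
(2) \emph{Larger $\mu$.} We prove $\rho^{\cFlat}<\rho^{\cAll}$ only for
$\mu\le1/4$. Does it hold for every $\mu$?
(3) \emph{Nonlinearity alone.} Is $\rho^{\cAff}<\rho^{\cFlat}$?
(4) \emph{Randomization.} Lemma~\ref{lem:resist} does not cover randomized
methods that query outside the affine hull of $y_0$ and the earlier answers.

\appendix
\section{A one-sided convolution inequality}

The operator $T$ below has norm one on $L^2(\R)$. The constant drops to
$\beta$ when the input is nonnegative and only the positive part of the
output is measured. The proof constructs a storage function in the sense of
Willems \cite{willems}.

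\begin{lemma}\label{lem:conv}
Let $g\ge0$ be a compactly supported step function on $\R$, and let
$Tg(t)=\int\sgn(t-t')e^{-\abs{t-t'}}g(t')\,dt'$. Then, with $\beta$ as in
\eqref{eq:beta},
\[
\norm{(Tg)_+}_{L^2}\le\beta\norm g_{L^2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a differential equation.} Suppose that
$\Phi\in C^1[-1,1]$ satisfies
\begin{equation}\label{eq:hj}
\tfrac14\Phi'(\xi)^2-(1-\xi^2)\Phi'(\xi)-2\xi\Phi(\xi)
+\frac4{\beta^2}\,\xi_+^2=0 .
\end{equation}
Assume $g\ne0$ and let $U=e^{-\abs{\cdot}}*g$. Then $U>0$, $U'=-Tg$,
$\abs{U'}\le U$, and $U''=U-2g$ almost everywhere. Put $\xi=Tg/U\in[-1,1]$
and $w=2g/U$. Then $U'=-\xi U$ and $\xi'=w-1+\xi^2$. By \eqref{eq:hj},
\begin{align*}
\big(U^2\Phi(\xi)\big)'
&=U^2\big(-2\xi\Phi+(w-1+\xi^2)\Phi'\big)
 =U^2\Big(w\Phi'-\tfrac14\Phi'^2-\frac4{\beta^2}\xi_+^2\Big)\\
&\le U^2\Big(w^2-\frac4{\beta^2}\xi_+^2\Big)
 =4g^2-\frac4{\beta^2}(Tg)_+^2 .
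\end{align*}
Since $U\to0$ at $\pm\infty$, integration over $\R$ proves the lemma. It
remains to construct $\Phi$. On $[-1,0]$ take $\Phi(\xi)=2(1+\xi)^2$, which
satisfies \eqref{eq:hj} by substitution. It has $\Phi(0)=2$ and $\Phi'(0)=4$.

\emph{Step 2: a parametrization of $[0,1]$.} Let $\gamma=\cos\psi$, so that
$\beta^2+\gamma^2=1$ and $\gamma\pi/4=\psi$. For $\theta\in[0,\pi/2]$ put
$\ell(\theta)=\cos(\gamma(\theta-\pi/4))$, and denote $d/d\theta$ by a dot.
Then $\ell\ge\gamma$, $\ddot\ell+\ell=\beta^2\ell$,
$\dot\ell^{\,2}=\gamma^2(1-\ell^2)$, and
\[
\ell(0)=\ell(\pi/2)=\gamma,\qquad
\dot\ell(0)=-\dot\ell(\pi/2)=\beta\gamma .
\]
Define
\[
f=\ell\cos\theta,\qquad h=\ell\sin\theta,\qquad
u=f-\dot\ell\sin\theta,\qquad v=h+\dot\ell\cos\theta .
\]
Direct computation gives
\begin{equation}\label{eq:system}
\dot f=v-2h,\quad\dot h=2f-u,\quad\dot u=-\beta^2h,\quad\dot v=\beta^2f,
\qquad fu+hv=f^2+h^2 .
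\end{equation}
In particular $u$ decreases from $\gamma$ to $\beta\gamma>0$. Let
$X=\beta h/u$. Then $X(0)=0$, $X(\pi/2)=1$, and for $\theta<\pi/2$,
\[
\dot X=\frac{\beta\,(2fu-u^2+\beta^2h^2)}{u^2}
=\frac{\beta\,(\ell^2-\gamma^2\sin^2\theta)}{u^2}>0 .
\]
So $X$ is a homeomorphism of $[0,\pi/2]$ onto $[0,1]$.

\emph{Step 3: the function $\Phi$ on $[0,1]$.} Set
\[
\Sigma=\frac{2uv}\beta+2\beta fh,\qquad\Phi(X)=\frac\Sigma{u^2}.
\]
By \eqref{eq:system}, $\dot\Sigma=4\beta(f^2-h^2)$ and
\[
\frac d{d\theta}\Phi(X)
=\frac{4\beta}{u^3}\big((f^2-h^2)u+huv+\beta^2fh^2\big)
=\frac{4\beta f}{u^3}\big(2fu-u^2+\beta^2h^2\big)=\frac{4f}u\,\dot X .
\]
Hence $\Phi'(X)=4f/u$, which extends continuously to $X=1$. At $\theta=0$ we
have $f=u=\gamma$, $h=0$ and $v=\beta\gamma$. So $\Phi(0)=2$ and
$\Phi'(0)=4$, and the two pieces form a $C^1$ function on $[-1,1]$. Finally,
the left side of \eqref{eq:hj} at $\xi=X$, multiplied by $u^2/4$, is
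\[
f^2-\Big(fu-\frac{\beta^2fh^2}u\Big)-\Big(hv+\frac{\beta^2fh^2}u\Big)+h^2,
\]
which vanishes by the last identity in \eqref{eq:system}.
\end{proof}

\end{document}
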